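# Solvability of the generalized inverse eigenvalue problem for triangulated plane trusses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the assignment of the lowest eigenvalues of a plane truss of fixed geometry by means of positive cross-sectional areas, which enter both the stiffness and the mass matrix. Let the bars triangulate a polygon, let the supports be two or more boundary joints, and let $w$ be the tree-width of the truss. We prove that every list of positive eigenvalues below a cutoff depending only on the truss can be assigned, with a surjective Jacobian, provided that the multiplicities satisfy $\sum m_i(m_i+1)/2\le\gamma w^2$. Here $\gamma>0$ is an absolute constant. Neither generic geometry nor separation of the eigenvalues is required. Conversely, a surjective Jacobian forces $m_i\le 6(w+1)$. Thus tree-width determines, up to absolute constants, how many low eigenvalues can be assigned in this way with arbitrary multiplicities.

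*AMS classification:* 65F18; 15A29; 05C83; 74P10

*Keywords:* Inverse problems; Multiple eigenvalues; Solvability; Structural design; Tree-width

## 1. Introduction

Let a pin-jointed plane truss have $\nu$ bars with cross-sectional areas $c=(c_e)$. Every joint belongs to a bar. Some joints are pinned, and the displacements of the others form a vector $u\in\mathbb R^n$. The stiffness and mass matrices are

$$
A(c)=\sum_e c_eA_e,\qquad B(c)=B_0+\sum_e c_eB_e. \tag{1}
$$

For a bar $e=vv'$ with unit direction $t_e$, the form $u^TA_eu$ is a positive multiple of the square of the elongation $t_e^T(u_v-u_{v'})$. The form $u^TB_eu$ depends only on the displacements of the unpinned ends of $e$, and is positive definite in them. This covers lumped masses and the usual consistent masses. The nonstructural mass $B_0$ is positive semidefinite and block diagonal, with one $2\times2$ block for each unpinned joint. We consider the following generalized inverse eigenvalue problem.

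**GIEP.** Given $0<\mu_1<\cdots<\mu_r$ and positive integers $m_1,\dots,m_r$, find positive areas $c$ such that the $r$ smallest distinct eigenvalues of $A(c)x=\lambda B(c)x$ are $\mu_1,\dots,\mu_r$, with multiplicities $m_1,\dots,m_r$.

At a solution, let the columns of $X_i$ be a basis of the eigenspace of $\mu_i$. We call the solution *regular* if the linear map

$$
\delta c\longmapsto\Big(\sum_e\delta c_e\,X_i^T(A_e-\mu_iB_e)X_i\Big)_{i=1}^r \tag{2}
$$

is onto the space of $r$-tuples of symmetric matrices of orders $m_1,\dots,m_r$. This space has dimension

$$
p=\sum_{i=1}^r m_i(m_i+1)/2. \tag{3}
$$

Hence a regular solution requires $p\le\nu$, which is the parameter count of Friedland, Nocedal and Overton [10].

Problems of this type occur in structural design [12]. Dai and Lancaster [8] analysed Newton's method for them. Dai [6] gave a method based on $QR$-like decompositions which admits multiple eigenvalues, and applied it to a ten-bar truss. The convergence theorems in these papers assume that a solution exists and that a Jacobian has full rank there. For a recent numerical approach, see [16].

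Less is known about existence. Sufficient conditions have been derived from multiparameter eigenvalue theory [7,15]; the reduction in [7] is for distinct eigenvalues. For multiple eigenvalues, Shapiro [13] and Sun and Ye [14] proved results on unsolvability almost everywhere for the algebraic inverse eigenvalue problem. Elastic networks with a prescribed response can be synthesized if new joints may be placed freely [2,11], but the joints in (1) cannot be moved.

The work closest to ours is that of Colin de Verdière. He used transversality to preserve multiplicities in singular limits [3]. For operators on graphs, he related stable multiplicities to planarity [4] and to tree-width [5]. In [5] the nonzero entries of a Hermitian matrix can be chosen independently, including their phases. In (1) there is only one positive parameter for each bar, and all directions and signs are imposed by the geometry. This matters: there are rigid trusses of arbitrarily large tree-width whose lowest eigenvalue is simple for all areas (Example 5.2).

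Call a truss *triangulated* if its joints and bars are the vertices and edges of a triangulation of a simple polygon into nondegenerate triangles. Interior joints are allowed. Suppose that at least two joints are pinned, and that all pinned joints lie on the boundary. In this paper we prove that, for every such truss, the GIEP has a regular solution whenever

$$
p\le\gamma w^2,\qquad \mu_r\le\lambda_0.
$$

Here $w$ is the tree-width, $\gamma>0$ is absolute, and $\lambda_0>0$ depends only on the truss. We also prove that regular solutions satisfy $m_i\le6(w+1)$. When $w^2$ is comparable to $\nu$, as for a square mesh, the parameter count is therefore sufficient up to a constant factor.

The proof makes essential use of the dependence of $B$ on $c$. We construct a mechanism in which any two coordinates are coupled both by a spring and by a mass. Whatever the geometry, these two couplings enter $A-\mu B$ with opposite signs. The result concerns the lowest eigenvalues, not the whole spectrum. Our constant $\gamma$ is very small, and the areas may be very unequal.

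Section 2 contains two perturbation lemmas, and Section 3 constructs the mechanism. The solvability theorems are proved in Section 4. Section 5 gives two examples.

We shall use the following notation. A *tree decomposition* of a graph assigns a set of vertices, called a bag, to each node of a tree. Both ends of each edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. The *tree-width* is the least $w$ for which all bags can have size at most $w+1$. An $N\times N$ grid graph has tree-width $N$ for $N\ge2$.

The three-dimensional space of infinitesimal rigid motions of the plane is denoted by $\mathcal R$. A nonzero $\rho\in\mathcal R$, up to a factor, is called a *point*. A nonzero functional $\ell\in\mathcal R^*$, up to a factor, is called a *line*, and it passes through $\rho$ if $\ell(\rho)=0$. These form a projective plane. Rotations about distinct joints are distinct points.

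## 2. Regular solutions and perturbation

Let $W$ be a symmetric $2\times2$ block matrix with $W_{22}$ nonsingular, and put

$$
\Phi(W)=W_{11}-W_{12}W_{22}^{-1}W_{21},\qquad
Y=\begin{pmatrix}I\\-W_{22}^{-1}W_{21}\end{pmatrix}.
$$

Differentiation gives

$$
d\Phi=Y^T(dW)Y. \tag{4}
$$

If $\Phi(W)=0$, the columns of $Y$ are a basis of $\ker W$.

The block $R_{22}$ in a $QR$-like decomposition plays the same role as $\Phi$. At a solution, its derivative in [6, Theorem 2.3] equals $X_i^T(dW)X_i$ up to nonsingular left and right factors, where $W=A-\mu_iB$. Consequently, at a regular solution one can choose $p$ areas as unknowns so that the Jacobian of [6], formed for the prescribed eigenvalues, has full column rank.

The next lemma is the usual stability argument (cf. [3]). For a general smooth pencil, regularity is defined by using its partial derivatives in (2).

**Lemma 2.1.** *Let $A(z,\theta)$ and $B(z,\theta)$ be smooth symmetric matrix functions near $(z_0,0)$, with $B$ positive definite. If $z_0$ is a regular solution for $\theta=0$, then for all small $\theta$ there is a regular solution $z(\theta)$ with the same data, and $z(\theta)\to z_0$ as $\theta\to0$.*

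**Proof.** For each $i$, partition $W_i=A-\mu_iB$ according to $\ker W_i(z_0,0)$ and its orthogonal complement. The map $(\Phi(W_i))_{i=1}^r$ vanishes at $(z_0,0)$, and by (4) its derivative in $z$ is onto. The implicit function theorem gives zeros $z(\theta)$ at which the derivative remains onto. There $\mu_i$ has multiplicity $m_i$. By continuity, all the other eigenvalues remain larger than $\mu_r$. $\square$

**Lemma 2.2.** *Let $B_0=0$, and divide the bars of a truss into two sets $S$ and $F$, with every unpinned joint belonging to a bar of $S$. Let $E$ be the space of displacements which elongate no bar of $S$, and let $m=\dim E\ge1$. Assume that*

*(i) the restrictions to $E$ of the forms $A_e$, $e\in F$, span all quadratic forms on $E$;*

*(ii) there are positive numbers $s_e,d_e$ such that $\sum_{e\in F}s_eA_e=\sum_{e\in S}d_eB_e$ as quadratic forms on $E$.*

*Then there is $\mu_0>0$ such that, for each $\mu\in(0,\mu_0]$, the GIEP with the single eigenvalue $\mu$ of multiplicity $m$ has a regular solution whose other eigenvalues exceed $\mu_0$.*

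**Proof.** Give $e\in S$ the area $d_e$ and $e\in F$ the area $\mu z_e$. Write $A_S=\sum_Sd_eA_e$ and $B_S=\sum_Sd_eB_e$. Then

$$
W=A-\mu B=A_S+\mu\Big(\sum_Fz_eA_e-B_S\Big)-\mu^2\sum_Fz_eB_e.
$$

Partition $W$ according to $E\oplus E^\perp$. Since $\ker A_S=E$, the block $W_{22}$ is positive definite for small $\mu$, and the other blocks are divisible by $\mu$. Hence $\mu^{-1}\Phi(W)$ extends smoothly to $\mu=0$, where it equals

$$
\Big(\sum_Fz_eA_e-B_S\Big)\Big|_E.
$$

By (ii) this vanishes at $z=s$, and by (i) its derivative in $z$ is onto. The implicit function theorem gives positive $z(\mu)$ with $\Phi(W)=0$.

Thus $W$ is positive semidefinite with nullity $m$, and the solution is regular by (4). As $\mu\to0$, the other eigenvalues tend to the positive eigenvalues of $(A_S,B_S)$, in which $B_S$ is positive definite. $\square$

## 3. Mechanisms in a triangulated truss

In this section the truss is triangulated, and its pinned joints lie on the boundary.

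A *chain* is a sequence of triangles in which consecutive members share a side. A family of triangles is *connected* if any two of its members are joined by a chain within the family. A *body* consists of the joints and bars of a nonempty connected family. If no bar of a body $X$ is elongated, its joints move by a single rigid motion $\rho_X\in\mathcal R$.

**Lemma 3.1.** *Let $X,Y$ be bodies without a common joint, and let a chain lead from a triangle of $X$ to a triangle of $Y$. The chain contains a set of bars, called a connector, none of which has both ends in $X$ or both ends in $Y$. Three of them, called the control bars, have the following properties.*

*(i) For any rigid motions $\rho_X,\rho_Y$, there is a unique displacement of the remaining joints of the connector which elongates none of its bars except possibly the control bars.*

*(ii) The elongations of the control bars are then $\ell_j(\rho_Y-\rho_X)$, $j=1,2,3$, where $\ell_1,\ell_2,\ell_3$ is a basis of $\mathcal R^*$.*

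*(iii) The lines $\ell_2,\ell_3$ meet in the rotation about a joint of the chain. This point is called the pivot.*

**Proof.** List the joints of the chain outside $X$ in order of first appearance. Each appears in a triangle whose other two joints are earlier in the list or belong to $X$. Assign to it the two bars leading to these joints. They are not parallel.

Let $y_1,y_2$ be the first two joints of $Y$ in the list, and stop the list at $y_2$. Of the two bars assigned to $y_2$, keep only one, say $e_1$, which is not parallel to $y_2-y_1$. The connector consists of $e_1$ and the bars assigned to the earlier joints.

By subtracting a rigid motion, we may take $\rho_X=0$. Consider the map which sends $\rho_Y$ and the displacements of the listed joints outside $Y$ to the elongations in the connector. Its domain and target have equal dimension. If all elongations except that of $e_1$ vanish, then the joints preceding $y_2$ are successively at rest. Hence $\rho_Y$ is a rotation about $y_1$, and it elongates $e_1$ unless it is zero. The map is therefore bijective.

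It follows that the motions $\rho_Y$ produced by unit elongations of single bars span $\mathcal R$. The motion produced by $e_1$ is a nonzero rotation about $y_1$. Choose bars $e_2,e_3$ whose motions complete it to a basis, and let $\ell_1,\ell_2,\ell_3$ be the dual basis. Then (i)–(iii) hold. $\square$

Let $\Gamma_t$ be the $t\times t$ grid graph with all diagonals $(i+1,j)(i,j+1)$ added, and with the corner $(t,t)$ joined to every other border vertex. We need one result from graph theory.

**Theorem 3.2** (See [9] and [17, Section 7.7]). *A connected planar graph of tree-width at least $9t+5$ can be contracted to $\Gamma_t$. That is, its vertices can be partitioned into nonempty connected sets $V_i$, $i\in\Gamma_t$, such that distinct sets $V_i,V_j$ are joined by an edge exactly when $ij$ is an edge of $\Gamma_t$.*

Put $q=52\binom{23}{2}+1$. Let $H_g$ be the $g\times g$ grid graph with an extra vertex $0$ joined to every border vertex. A *model* of $H_g$ assigns a body to each vertex, and assigns to each edge $q$ chains joining the two corresponding bodies. Distinct bodies have no common joint, distinct chains have no common joint, and no chain meets a third body. The body $X_0$ assigned to $0$ is called the *ground*.

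**Lemma 3.3.** *There is an absolute constant $\gamma_0>0$ with the following property. If the truss has tree-width $w$ and $\sum_{i=1}^r g_i^2\le\gamma_0w^2$, then it contains models of $H_{g_1},\dots,H_{g_r}$ which have the same ground and share no joint outside it. The ground contains every boundary joint.*

**Proof.** Join a new vertex $\infty$ to all boundary joints. This gives a triangulation $G$ of the sphere. Apply Theorem 3.2 to $G$ with $t=\lfloor(w-5)/9\rfloor$. By taking $\gamma_0$ small, we may assume that $t$ is large. Let $\Sigma$ consist of the border vertices of $\Gamma_t$ and the vertex whose set contains $\infty$.

We first lift families of triangles from $\Gamma_t$ to the truss. Let $ij$ be an edge whose ends have distance at least 3 from $\Sigma$. It belongs to exactly two 3-cycles $\tau,\tau'$, both lattice triangles. Say that a face of $G$ *lies over* $\tau$ if it meets all three sets $V_l$, $l\in\tau$.

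At most one face lies over $\tau$. Otherwise, insert a vertex into each of two such faces and join it to the corners. These two vertices, and the connected union of the sets $V_l$ with $l\notin\tau$, are each adjacent to all three sets $V_l$ with $l\in\tau$. This gives a $K_{3,3}$ minor in a planar graph. The same argument applies to $\tau'$.

In the dual graph of $G$, consider the subgraph formed by the duals of the edges between $V_i$ and $V_j$. It is nonempty. A face in it has degree 1 if it lies over $\tau$ or $\tau'$, and degree 2 otherwise. It has no cycle, because deleting all edges between $V_i$ and $V_j$ leaves $G$ connected. It is therefore a single chain $T_{ij}$, from the face over $\tau$ to the face over $\tau'$. All its vertices lie in sets $V_l$ with $l\in\tau\cup\tau'$, so none of them is $\infty$.

For a connected family of at least two lattice triangles at distance at least 3 from $\Sigma$, define its *lift* as the union of the chains $T_{ij}$ over the sides shared by two members. The lift is connected and contains the face over each member. Families without a common vertex have lifts without a common joint.

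Choose a lattice square $U$ of side at least $t/3$ at distance at least 4 from $\Sigma$. For any fixed $C_1$, if $\gamma_0$ is small enough, we can place squares of sides $C_1g_1,\dots,C_1g_r$ in $U$, at distance at least 4 from each other and from the border of $U$. For example, add margins, round the sides up to powers of two, and pack in decreasing order.

Take $C_1$ large in terms of $q$. In the $i$th square, place a $g_i\times g_i$ array of disjoint square patches. Join neighbouring patches by $q$ disjoint parallel rows of triangles. Join the border patches to the outside of the square in the same way. The lifts of the patches and rows give the bodies other than the ground, and the chains.

It remains to define the ground. The lattice triangles which have a vertex in $U$ and lie outside the small squares form a connected family. Its lift contains $T_{ij}$ whenever $i\in U$ and $j\notin U$ are adjacent. It therefore contains every triangle of the truss having joints both inside and outside $V_U=\bigcup_{i\in U}V_i$.

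Add all triangles of the truss with no joint in $V_U$. The family stays connected, because a chain from an added triangle to the lift enters the lift no later than it first meets $V_U$. The resulting body contains all joints outside $V_U$, and so all boundary joints. We take it as the ground. $\square$

The next lemma allows us to dispense with any assumption of general position.

**Lemma 3.4.** *For $i=1,\dots,26$, let $\mathcal A_i$ be a set of 18 distinct lines, and let $\mathcal C_i$ be a set of lines spanning $\mathcal R^*$. Then there are indices $i_1<\cdots<i_6$, a line $\ell\in\mathcal C_{i_3}$, and one line from each $\mathcal A_{i_j}$, $j\ne3$, such that these five lines differ from $\ell$ and meet it in five distinct points.*

**Proof.** If some point lies on at least five lines of $\mathcal A_i$, choose one such point and call it the centre of $\mathcal A_i$.

Suppose that six sets have the same centre. Use their indices, and choose $\ell\in\mathcal C_{i_3}$ not passing through that centre. Each of the five other sets meets $\ell$ in at least five points, so distinct points can be chosen successively.

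Otherwise, there are six sets whose centres, where defined, are distinct. Use their indices and any $\ell\in\mathcal C_{i_3}$. From each of the five other sets whose centre lies on $\ell$, choose a line other than $\ell$ through the centre. A set whose centre is off $\ell$ meets $\ell$ in at least five points. So does a set without a centre, since it has at least 17 lines other than $\ell$, with at most four through any point. The remaining lines can again be chosen successively. $\square$

We can now construct the mechanism.

**Theorem 3.5.** *There is an absolute integer $C$ such that, for every $m\ge1$, each model of $H_{Cm}$ whose ground contains all pinned joints has disjoint sets of bars $S,F$ with the following property. Every bar of $S\cup F$ has an end outside the ground, and the truss $S\cup F$, with the joints of the ground pinned, satisfies the hypotheses of Lemma 2.2 with $\dim E=m$.*

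**Proof.** Apply Lemma 3.1 to every chain. Each edge of $H_{Cm}$ then offers $q$ distinct pivots and a set of lines spanning $\mathcal R^*$. Each pivot is the intersection of two of these lines. Since $q>\binom{22}{2}$, there are at least 23 distinct lines. Mark 23 of them on each edge.

*Step 1. A plane graph.* Take a ground vertex and vertices $Z_{ab}$, $1\le a\le b\le m$. Join each $Z_{aa}$ to the ground. For $a<b$, let $O_{ab}$ denote $Z_{a+1,b-1}$ if $b\ge a+2$, and the ground if $b=a+1$. Join $Z_{ab}$ to $O_{ab}$, and add three vertices with the following neighbours:

$$
\begin{aligned}
L_{ab}&:\quad O_{ab},\ Z_{a,b-1},\ Z_{ab};\\
R_{ab}&:\quad O_{ab},\ Z_{a+1,b},\ Z_{ab};\\
P_{ab}&:\quad O_{ab},\ Z_{ab}.
\end{aligned}
$$

To draw this graph, put $Z_{ab}$ at $(a+b,b-a)$, and draw the ground as a region below the horizontal axis. Then $Z_{ab}$, $Z_{a,b-1}$, $O_{ab}$, $Z_{a+1,b}$ are the top, left, bottom and right corners of a diamond. Put $L_{ab}$ and $R_{ab}$ on its two upper sides. Put $P_{ab}$ just to the right of its vertical diagonal. The drawing has no crossings and repeats a fixed pattern.

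After magnification by an absolute factor, we may thus represent the vertices by disjoint connected subsets of $H_{Cm}$, and the edges by edges between these subsets. The subset representing the ground contains $0$.

We leave some freedom in this representation. For $a<b$, the six edges from $Z_{ab}$ to

$$
R_{a-1,b},\quad L_{ab},\quad O_{ab},\quad P_{ab},\quad R_{ab},\quad L_{a,b+1} \tag{5}
$$

are consecutive around $Z_{ab}$. Vertices with indices out of range are ignored. Let the subset representing $Z_{ab}$ contain a horizontal path of 26 vertices, and call the 26 edges going down from it *ports*. Below the path, reserve a rectangle of fixed size. Let the subsets representing (5) reach its lower side at six fixed places, in that order.

If the rectangle is large enough, any six ports can be joined to these places, in order, by disjoint paths within it. Each path is then added to the subset which it reaches. Hence any six ports can represent the edges to (5), without changing the rest of the representation. All this requires only an absolute value of $C$.

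*Step 2. Choice of pivots and lines.* Call $Z_{aa},L_{ab},R_{ab},P_{ab}$ the *hinged* vertices. The *base* of $Z_{aa}$ is the ground, and the base of the other three is $O_{ab}$. The edge from a hinged vertex to its base is fixed in our representation.

For each hinged vertex $X$ we specify some edges as *relevant*. For $Z_{aa}$, these are its edges to $L_{a,a+1}$ and $R_{a-1,a}$. For the other hinged vertices, they are all edges which might represent an edge from $X$ to a neighbour other than its base. There are at most 52 relevant edges.

On each edge, at most $\binom{23}{2}$ points lie on two marked lines. By the definition of $q$, we can choose a pivot $\pi_X$ on the edge from $X$ to its base which lies on at most one marked line of each relevant edge. We fix a nonzero representative of $\pi_X$ in $\mathcal R$.

A port is relevant to at most five hinged vertices. It therefore has 18 marked lines avoiding all their pivots. For each $a<b$, apply Lemma 3.4 to these sets of lines, taking $\mathcal C_i$ to be all the lines of the $i$th port. This selects the six ports for (5), and a line on each. On an edge relevant to $Z_{aa}$, select a marked line avoiding the pivots of both ends.

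*Step 3. The set $S$.* Include in $S$ the bars of all bodies used in the representation, except $X_0$. Within each representing subset, choose a spanning tree and include a whole connector on each of its edges. The subset must then move by a single rigid motion. For the subset representing the ground, this motion is zero.

For each hinged vertex $X$, include the connector with pivot $\pi_X$, except for its first control bar. This imposes

$$
\rho_X-\rho_{\mathrm{base}(X)}\in\mathbb R\pi_X. \tag{6}
$$

On each remaining edge $XY$ we have selected a line $\ell$. Take a connector having a control bar with this line, and include all its bars except the other two control bars. This imposes

$$
\ell(\rho_X)=\ell(\rho_Y). \tag{7}
$$

By Lemma 3.1, the displacements of the other joints of these connectors are uniquely determined. In particular, each of them belongs to a bar of $S$. The space $E$ is thus identified with the solutions of (6) and (7).

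Write $\rho_{Z_{aa}}=\xi_a\pi_{Z_{aa}}$, and solve in increasing order of $b-a$.

- The motion of $L_{ab}$ is determined by (6) and its edge to $Z_{a,b-1}$, since the selected line avoids its pivot. The motion of $R_{ab}$ is determined in the same way from $Z_{a+1,b}$.
- Let $\ell_L,\ell_R,\ell_O$ be the lines on the edges from $Z_{ab}$ to $L_{ab},R_{ab},O_{ab}$. They are independent by Lemma 3.4, so they determine the motion of $Z_{ab}$.
- The motion of $P_{ab}$ is determined by (6) and its edge to $Z_{ab}$.

Each constraint is used exactly once. Hence $\xi_1,\dots,\xi_m$ are coordinates on $E$. Moreover, a vertex with subscript $ab$ has a motion depending only on $\xi_a,\dots,\xi_b$.

*Step 4. The extreme coefficients.* Write $\rho_X=\sum_j\xi_j\rho_X^j$. For $a<b$, Step 3 gives

$$
\rho_{O_{ab}}^a=\rho_{O_{ab}}^b=\rho_{L_{ab}}^b=\rho_{R_{ab}}^a=0. \tag{8}
$$

We claim that $\rho_{L_{ab}}^a$ and $\rho_{R_{ab}}^b$ are nonzero multiples of the respective pivots. For $b=a+1$ this follows from (6)–(8), since the selected lines avoid the pivots of $Z_{aa}$ and $Z_{bb}$, respectively.

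Suppose that the claim holds for $a,b$, and put $Z=Z_{ab}$. By (7) and (8),

$$
\ell_O(\rho_Z^a)=\ell_R(\rho_Z^a)=0,\qquad
\ell_L(\rho_Z^a)=\ell_L(\rho_{L_{ab}}^a)\ne0.
$$

Thus $\rho_Z^a$ is nonzero and represents the point $\ell_O\cap\ell_R$. Similarly, $\rho_Z^b$ represents $\ell_O\cap\ell_L$. By Lemma 3.4, the lines leading to $R_{a-1,b}$, $P_{ab}$ and $L_{a,b+1}$ avoid both points. Therefore $\rho_{L_{a,b+1}}^a\ne0$ and $\rho_{R_{a-1,b}}^b\ne0$, which proves the claim by induction. For $P=P_{ab}$ we also obtain

$$
\rho_P^a=\alpha\pi_P,\qquad \rho_P^b=\beta\pi_P,\qquad \alpha\beta\ne0. \tag{9}
$$

*Step 5. Springs and masses.* Put $P_{aa}=Z_{aa}$. For $a\le b$, let $f_{ab}$ be the control bar omitted from the connector between $P_{ab}$ and its base. Let $F$ be the set of these bars. Let $e_{ab}\in S$ be a bar of one of the bodies making up $P_{ab}$. Denote the restrictions of $A_{f_{ab}}$ and $B_{e_{ab}}$ to $E$ by $K_{ab}$ and $M_{ab}$.

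Both forms involve only $\xi_a,\dots,\xi_b$. For $a=b$, they are positive multiples of $\xi_a^2$. For $a<b$, we claim that their coefficients of $\xi_a\xi_b$ are both positive multiples of $\alpha\beta$.

For $K_{ab}$, this follows from (8) and (9), because the elongation of $f_{ab}$ is $\pm\ell_1(\rho_P-\rho_{O_{ab}})$ with $\ell_1(\pi_P)\ne0$. For $M_{ab}$, it follows from (9) and the definiteness of $B_{e_{ab}}$, because a nonzero rigid motion cannot vanish at both ends of a bar.

The $K_{ab}$ are therefore a triangular basis of the quadratic forms on $E$, which proves (i) of Lemma 2.2. Moreover, the coefficient of $\xi_a\xi_b$ in $sK_{ab}-xM_{ab}$ takes every real value as $s,x$ range over the positive numbers. Every other monomial $\xi_i\xi_j$ in this form has $|j-i|<b-a$. Matching coefficients in decreasing order of $b-a$, we find $s_{ab},x_{ab}>0$ with

$$
\sum_{a\le b}(s_{ab}K_{ab}-x_{ab}M_{ab})=\sum_{e\in S}B_e\big|_E.
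$$

This is (ii), with $d_{e_{ab}}=1+x_{ab}$ and all other $d_e=1$. $\square$

## 4. Solvability

**Theorem 4.1.** *There is an absolute constant $\gamma>0$ with the following property. Let a triangulated truss have tree-width $w$ and at least two pinned joints, all on the boundary. Then there is $\lambda_0>0$, depending only on the truss, such that the GIEP has a regular solution whenever*

$$
\mu_r\le\lambda_0,\qquad \sum_{i=1}^r\frac{m_i(m_i+1)}2\le\gamma w^2. \tag{10}
$$

*The conclusion remains true if further bars are added between the joints, with $w$ still denoting the tree-width of the triangulation.*

**Proof.** Take $\gamma=\gamma_0/(2C^2)$. Only finitely many lists of multiplicities satisfy (10), so it suffices to find $\lambda_0$ for a fixed list.

Since $\sum(Cm_i)^2\le2C^2p\le\gamma_0w^2$, Lemma 3.3 gives models of $H_{Cm_1},\dots,H_{Cm_r}$ with a common ground. Theorem 3.5 gives a truss $S_i\cup F_i$ in each model. Call it the $i$th *block*, and call its joints outside the ground *block joints*.

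Call the joints outside the ground and the blocks *residual*. We attach them one at a time, regarding all other joints as already attached. As long as an unattached joint remains, follow a chain from a ground triangle to a triangle containing it. The first triangle with an unattached joint has two attached joints. Attach the third by its two sides in this triangle, and call these sides *residual bars*.

Consider two auxiliary trusses with unit areas and $B_0=0$. The first is the ground with the given supports. The second consists of the residual bars, with all nonresidual joints pinned; it may be empty. Their stiffness matrices are positive definite, in the first case by rigidity and the two supports, and in the second by the order of attachment. Their mass matrices are also positive definite.

Choose $\lambda_0>0$ smaller than all their eigenvalues, and smaller than the numbers $\mu_0$ supplied by Lemma 2.2 for the blocks. This choice does not depend on $\mu_1,\dots,\mu_r$.

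Now let $\mu_r\le\lambda_0$. For $\theta>0$, choose the areas

$$
c_e=\begin{cases}
\theta^{-6}&\text{for a ground bar},\\
\theta^{-4}z_e&\text{for a block bar},\\
\theta^{-2}&\text{for a residual bar},\\
1&\text{for every other bar}.
\end{cases} \tag{11}
$$

Let $D$ multiply the displacements of ground, block and residual joints by $\theta$, $1$ and $\theta^{-1}$, respectively. The pencil

$$
\widetilde A(z,\theta)=\theta^4DA(c)D,\qquad
\widetilde B(z,\theta)=\theta^4DB(c)D
$$

has the same eigenvalues as $(A(c),B(c))$, and its entries are polynomials in $z,\theta$. The contributions of $B_0$ and of the bars in the last line of (11) are $O(\theta^2)$.

At $\theta=0$, this pencil is the direct sum of the two auxiliary pencils and the pencils of the blocks, with areas $z_e$ and the ground pinned. In particular, $\widetilde B(z,0)$ is positive definite for positive $z$.

By Lemma 2.2, choose the areas in block $i$ to be a regular solution for $\mu_i$ with multiplicity $m_i$. All remaining eigenvalues of the direct sum exceed $\lambda_0$. The eigenspace of $\mu_i$ lies in block $i$, and different blocks have independent parameters. We thus have a regular solution of the whole problem at $\theta=0$.

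Lemma 2.1 gives a positive regular solution $z(\theta)$ for small $\theta>0$. Regularity is preserved by congruence and rescaling, so (11) is the required solution. $\square$

Some cutoff is unavoidable. Indeed, $\Lambda B_e-A_e$ is positive semidefinite for all $e$ if $\Lambda$ is large, and then no choice of areas gives an eigenvalue above $\Lambda$.

The converse adapts the separator arguments used for Colin de Verdière's parameters (cf. [5]). It does not require a triangulation.

**Theorem 4.2.** *If the GIEP for a plane truss of tree-width $w$ has a regular solution, then $m_i\le6(w+1)$ for every $i$.*

**Proof.** Put $W=A(c)-\mu_iB(c)$, and suppose that $\dim\ker W>6(w+1)$. Take a tree decomposition with bags of size at most $w+1$. By duplicating bags, we may assume that every node has degree at most 3.

Fix a node. The joints outside its bag fall into at most three branches, with no bar between different branches. If $x\in\ker W$ vanishes on the bag, write $x=x_1+x_2+x_3$ accordingly. Each $Wx_j$ then vanishes outside the bag.

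Requiring $x$, $Wx_1$ and $Wx_2$ to vanish on the bag imposes at most $6(w+1)$ linear conditions. Some nonzero $x\in\ker W$ satisfies them, and then every $x_j$ belongs to $\ker W$. Thus some branch supports a nonzero eigenvector. Draw an arrow from the node towards that branch.

A tree has more nodes than edges, so some edge carries arrows in both directions. We obtain nonzero $x,y\in\ker W$ whose supports are disjoint and are joined by no bar. Hence

$$
x^T(A_e-\mu_iB_e)y=0\qquad\text{for every }e.
$$

But some symmetric bilinear form on $\ker W$ is nonzero at $(x,y)$. Therefore (2) is not onto, a contradiction. $\square$

**Corollary 4.3.** *Let a triangulated truss have $\nu$ bars, tree-width $w$, and supports as in Theorem 4.1.*

*(i) Let $k_*$ be the largest $k\ge0$ such that every list of $k$ sufficiently small positive numbers, with repetitions allowed, is assigned by a regular solution. Then*

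$$
\lfloor\sqrt\gamma\,w\rfloor\le k_*\le6(w+1).
$$

*(ii) Suppose that $w^2\ge\kappa\nu$ and $\mu_r\le\lambda_0$. For a regular solution to exist, $p\le\nu$ is necessary and $p\le\gamma\kappa\nu$ is sufficient.*

**Proof.** A list of length $k$ has $p\le k^2$, which gives the lower bound in (i). The upper bound follows by applying Theorem 4.2 to $k$ equal numbers. Part (ii) follows from (2), (3) and Theorem 4.1. $\square$

## 5. Examples

The first example gives explicit constants for a larger version of the cross-braced truss in [6]. The second shows that the triangulation in Theorem 4.1 cannot be replaced by rigidity alone.

**Example 5.1.** Let $N=2m$. Take joints $(i,j)$, $0\le i,j\le N$, all horizontal and vertical unit bars, and both diagonals of each cell. Pin the joints with $i=0$. Assume that the bar masses are all lumped or all consistent. Thus $u^TB_eu$ is a positive multiple of $|u_v|^2+|u_{v'}|^2$, or of $|u_v|^2+u_v^Tu_{v'}+|u_{v'}|^2$. We show that the largest multiplicity of the lowest eigenvalue, over all positive areas, lies between $N/2$ and $4N$.

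For the lower bound we use the grid motions of Bolker and Crapo [1]. Let $S$ contain the vertical bars, the diagonals from $(i,i)$ to $(i+1,i+1)$, and all horizontal bars except those next to the wall in odd rows. Let $F$ contain the other bars. The space $E$ consists of the displacements

$$
u_{(i,j)}=(h_j,-h_i)\quad(i\ge1),\qquad h_{2a}=0,\quad h_{2a-1}=\xi_a.
$$

Since $h_jh_{j+1}=0$, the restriction of $\sum_SB_e$ to $E$ is a positive diagonal form in $\xi_1,\dots,\xi_m$.

Up to positive factors, the horizontal bars in $F$ give the forms $\xi_a^2$. For $a<b$, the rising diagonals starting at $(2b-1,2a-2)$ and $(2b-1,2a-1)$ give $(\xi_a\pm\xi_b)^2$. Every positive diagonal form is interior to the cone generated by these forms. It is therefore a combination of all the $A_e|_E$, $e\in F$, with positive coefficients.

Lemma 2.2 gives a regular solution with multiplicity $m$ when $B_0=0$. For general $B_0$, apply Lemma 2.1 with nonstructural mass $\theta B_0$, and divide the resulting areas by $\theta$.

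For the upper bound, suppose that a nonzero eigenvector vanishes on the top row and the right column. Among its moving joints, choose $v=(i,j)$ with $i$ maximal and then $j$ maximal. The joint $(i+1,j+1)$ is at rest, and $v$ is its only moving neighbour.

For consistent masses, the block of $A-\lambda B$ coupling these two joints is negative definite, so $u_v=0$. For lumped masses, we obtain $(1,1)u_v=0$. The joint $(i+1,j)$ is also at rest, and is acted on only by the bars from $v$ and, if present, from $(i,j-1)$. These bars are not parallel, so both forces vanish. Hence $(1,0)u_v=0$, and again $u_v=0$.

This contradiction shows that an eigenvector is determined by its values at $2N$ joints. Every multiplicity is therefore at most $4N$, whether or not the solution is regular.

**Example 5.2.** Let $s_1,\dots,s_N$ be unit vectors whose angles increase strictly within $(0^\circ,10^\circ)$. Let $t_1,\dots,t_N$ be unit vectors whose angles decrease strictly within $(110^\circ,120^\circ)$. Place joint $(i,j)$ at

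$$
s_1+\cdots+s_i+t_1+\cdots+t_j,\qquad 0\le i,j\le N,
$$

and pin it if $ij=0$. Join each unpinned joint to $(i-1,j)$ and $(i,j-1)$. Use lumped masses, so that every diagonal block of $B(c)$ is a multiple of the identity.

The matrix $T$ sending displacements to elongations is block triangular and nonsingular. The truss is thus rigid, and its tree-width is at least $N$.

The cone $\mathcal K_{ij}=\{u:s_i^Tu\ge0,\ t_j^Tu\ge0\}$ has an acute opening angle. Both $s_{i+1}$ and $t_{j+1}$ are combinations of $s_i,t_j$ with positive coefficients. By induction, a unit elongation of any one bar displaces every joint within its cone, and gives $(N,N)$ a nonzero displacement. Consequently, all entries of $T^{-T}B(c)T^{-1}$ are positive.

Write $A(c)=T^T\Delta T$, with $\Delta$ positive diagonal. The reciprocals of the eigenvalues are the eigenvalues of

$$
\Delta^{-1/2}T^{-T}B(c)T^{-1}\Delta^{-1/2}.
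$$

By Perron's theorem, the lowest eigenvalue of the truss is simple for every choice of areas.

Now add one diagonal to each cell, together with the bars between consecutive pinned joints. The truss becomes triangulated. By Theorem 4.1, its lowest eigenvalue can then be given any multiplicity up to $\lfloor\sqrt\gamma\,N\rfloor$.
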